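# A Sharp Fee Threshold for Centralization in Payment Network Creation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payment networks move transactions off the blockchain, but they are widely expected to end up in the hands of a few hubs. One reason is the channel creation game of Avarikioti, Scheuner and Wattenhofer, in which stars and complete bipartite graphs are Nash equilibria. We determine when this game forces centralization. We use its fixed-fee version, with a large number $N$ of nodes, unlimited capital and $k$ payments from every node to every other. Let $\alpha\ge 6$ be the blockchain fee divided by the fee for forwarding $k$ payments.

First, we prove that for $C\le\alpha\le N/C$, where $C$ is an absolute constant, complete bipartite graphs are the *only* pure equilibria. We then show that centralization has a sharp threshold at $\alpha=N$. For $C\le\alpha\le(1-\varepsilon)N$, every equilibrium has $\Theta(N/\alpha)$ hubs of linear degree that together forward a constant fraction of all payments. For $\alpha\ge(1+\varepsilon)N$, some equilibrium costs at most $1+\varepsilon$ times the optimum and has no node forwarding more than an $O(\sqrt\alpha/N)$ fraction. This fraction is optimal when $\alpha=\Theta(N)$. Last, the prices of anarchy and stability are both $\Theta(1+N/\alpha)$.

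## 1 Introduction

A blockchain can process only a few transactions per second. Payment channels [4,5] relieve it by letting two parties lock funds once and then pay each other privately. Channels combine into a network, in which a payment may travel over several hops and every intermediary collects a fee. A node that considers a new channel thus weighs one blockchain fee against the forwarding fees it will save and earn.

Avarikioti, Scheuner and Wattenhofer [1] turned this choice into a game. They examined the path, the star, the complete bipartite graph and the clique, and found the fees at which each is stable. They read the stability of the star as evidence that payment networks will centralize, a trend also reported in measurements of the Lightning Network [6].

However, the stability of a centralized network does not show that centralization is unavoidable. For that, one has to understand all equilibria. Is the list in [1] complete? Can a payment network be stable, cheap and decentralized at once? In this work, we show that both answers depend on the fee, and we locate the fee at which the second answer changes.

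**Our Contributions.** We keep the assumptions of [1]: a common forwarding fee $f_0$, a blockchain fee $F_B$, unlimited capital, and $k$ payments for each ordered pair of the $N$ nodes. We write $\alpha=F_B/(kf_0)$, so a large $\alpha$ means a low fee. We assume that $\alpha\ge6$ and that $N$ is large, and we consider pure equilibria. Let $\rho$ be the social cost of a network divided by the optimum. Let $\kappa$ be the fraction of all payments that its busiest node forwards.

Our main result (Theorem 6) is the following. Suppose that $\alpha/N$ tends to a limit $a\in[0,\infty]$ other than $1$. Then

> equilibria with $\rho=O(1)$ and $\kappa\to0$ exist if and only if $a>1$ and $\alpha=o(N^2)$.

The critical fee is therefore $f_0=F_B/(kN)$. Above it, every efficient equilibrium has a node that forwards a constant fraction of all payments. Below it the star remains stable, but as long as $\alpha=o(N^2)$ there is also a decentralized equilibrium of almost the same cost.

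The table lists our structural results. Here $C$ is an absolute constant, and $\varepsilon>0$ and $A\ge1$ are arbitrary constants on which the hidden factors may depend.

| Range | Result | Theorem |
|---|---|---|
| $C\le\alpha\le N/C$ | Every equilibrium is $K_{c,N-c}$, with at most two possible values of $c$. | 1 |
| $C\le\alpha\le(1-\varepsilon)N$ | Every equilibrium has $\Theta(N/\alpha)$ hubs of linear degree, and $\rho\kappa=\Omega(1)$. | 2 |
| $\alpha\ge(1+\varepsilon)N$ | Some equilibrium has $\rho\le1+\varepsilon$ and $\kappa=O(\sqrt\alpha/N)$. | 3 |
| $N\le\alpha\le AN$ | Every equilibrium has $\kappa=\Omega(1/\sqrt N)$. | 4 |
| $\alpha=\Omega(N^2)$ | Every equilibrium has $\kappa=\Omega(1)$. | 5 |

Theorem 1 is a converse to the analysis in [1]. In its range the complete bipartite graphs found there are the only equilibria, and even the ownership of the channels is determined. We also show that every equilibrium has $\rho=\Theta(1+N/\alpha)$, which gives the prices of anarchy and stability up to constant factors.

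## 2 Model

We use the fixed-fee game of [1] with its homogeneous payment scenario.

*Capital & fees.* Channels never run out of funds and can be used in both directions. Opening a channel costs its owner $F_B>0$, and so does a payment on the blockchain. The sender of an off-chain payment pays $f_0>0$ to each intermediary.

*Information & time.* The nodes form a set $V$ of size $N$, and each sends $k\ge1$ payments to each other node. Simultaneously, every node $u$ chooses a set $\mu_u\subseteq V\setminus\{u\}$ of nodes to which it opens channels. A payment follows a uniformly random shortest path if this is cheaper than $F_B$. Otherwise it is made on-chain.

*Notation.* The channels form an undirected graph $G$ with $m$ edges, distances $d(\cdot,\cdot)$ and diameter $D$. A *pair* is always an ordered pair of distinct nodes. We write $\sigma(s,t)$ for the number of shortest $s$–$t$ paths and $\gamma(s,t)$ for the number of common neighbors of $s$ and $t$. The *share* $p_u(s,t)$ is the probability that $u$ is an intermediary of a payment from $s$ to $t$.

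*Cost Function.* We measure money in units of $kf_0$. With $\alpha=F_B/(kf_0)$, the expected cost of $u$ is
$$\mathrm{cost}(u)=\alpha|\mu_u|+P_u-B_u,$$
where
$$P_u=\sum_{t\ne u}\min\{d(u,t)-1,\;k\alpha\},\qquad B_u=\sum_{(s,t)}p_u(s,t).$$
Thus $P_u$ is what $u$ pays for its own payments, and $B_u$ is its revenue. An *equilibrium* is a strategy combination in which no node can lower its cost by changing its set $\mu_u$.

*Social Cost.* Forwarding fees cancel in the sum of all costs, so only channels and on-chain payments count. The optimum is the cost of $N-1$ channels. We denote by $\rho$ the ratio of the social cost to this optimum.

*Concentration.* We set $\kappa=\max_u B_u/(N(N-1))$.

Throughout, $\alpha\ge6$ and $N$ is sufficiently large. Hidden constants are absolute unless a subscript shows what they depend on. In particular, they never depend on $k$.

## 3 Channel Creation Game

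We begin with properties of all equilibria. Then we treat the fees above the threshold, the fees below it, and the limits of decentralization.

### 3.1 Basic Properties

**Lemma 1.** *If $u$ opens additional channels, then $P_u$ does not increase and no share $p_u(s,t)$ decreases.*

*Proof.* No distance increases. If $d(s,t)$ decreases, all shortest $s$–$t$ paths now contain $u$. Otherwise the old shortest paths remain, and every new one contains $u$. ∎

**Lemma 2.** *In an equilibrium no channel is opened twice, all payments are made off-chain, and $D\le2\sqrt\alpha+1$.*

*Proof.* Closing a duplicate channel saves $\alpha$. Suppose that $G$ is disconnected. If it has a channel $vw$, a node of another component saves at least $2\alpha-1>\alpha$ by connecting to $v$. If it has none, a node that opens two channels saves at least $2\alpha$ and earns $2$. So $G$ is connected.

Let $d(u,v)=j+1$ with $1\le j<k\alpha$. By opening $uv$, node $u$ saves at least $j+(j-2)+\dots\ge j^2/4$ on the nodes of a shortest $u$–$v$ path. By Lemma 1, $j\le2\sqrt\alpha$. If some payment were on-chain, there would be such a pair with $j=\lceil k\alpha\rceil-1\ge\alpha-1>2\sqrt\alpha$, which is impossible. ∎

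Hence every equilibrium has $\rho=m/(N-1)$ and
$$\sum_uB_u=\sum_{(s,t)}(d(s,t)-1).\tag{1}$$

Our main tool is that a node with little revenue must not want to become a hub. For $S\subseteq V$, let $e_S(s,t)=d(s,S)+d(t,S)+2$, where $d(s,\emptyset)=\infty$, and define
$$g_S(s,t)=\begin{cases}1&\text{if }e_S(s,t)<d(s,t),\\ 1/(1+\sigma(s,t))&\text{if }e_S(s,t)=d(s,t),\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 3.** *In an equilibrium, every $S\subseteq V$ satisfies $\sum_{(s,t)}g_S(s,t)\le\alpha|S|+(D+1)N$.*

*Proof.* By (1), some node $u$ has $B_u\le(D-1)N$. Let $u$ connect to all other nodes of $S$ that are not yet its neighbors. For $s,t\ne u$ there is now an $s$–$t$ walk through $u$ of length at most $e_S(s,t)$. If the distance from $s$ to $t$ has dropped, the share of $u$ is $1$. If it has not, and $e_S(s,t)=d(s,t)$, then the walk is a shortest path, and at most $\sigma(s,t)$ shortest paths avoid $u$.

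So the new share is at least $g_S(s,t)$ in all cases. By Lemma 1, the new revenue is at most $B_u+\alpha|S|$. The pairs containing $u$ add at most $2N$ to the sum. ∎

Let $M=N(N-1)-2m$ be the number of non-adjacent pairs. Taking $S=V$ gives
$$\sum_{(s,t)\text{ non-adjacent}}\frac1{1+\gamma(s,t)}\le(\alpha+D+1)N.\tag{2}$$
Since $\sum_{(s,t)}\gamma(s,t)\le\sum_v\deg(v)^2$, the Cauchy–Schwarz inequality yields
$$M^2\le(\alpha+D+1)N\Big(M+\sum_v\deg(v)^2\Big).\tag{3}$$

**Lemma 4.** *Every equilibrium has $D=O(1+\alpha/N)$ and $m=\Theta(N+N^2/\alpha)$.*

*Proof.* The diameter bound is trivial if $\alpha\ge N^2/100$. Otherwise let $r=\lceil8\alpha/N\rceil$, and let $S$ be a maximal set of nodes at pairwise distance more than $2r$. The balls of radius $r$ around these nodes are disjoint, so $|S|\le\max\{1,N/r\}$ and $\alpha|S|\le N^2/8$.

Every node is within $2r$ of $S$. By Lemmas 2 and 3, at most $N^2/8+N^2/5+2N\le N^2/2$ pairs are at distance more than $4r+2$. So some node $z$ has at least $N/2$ nodes within distance $4r+2$. A node $v$ that connects to $z$ saves at least $d(v,z)-8r-5$ on each of them. Hence $d(v,z)\le8r+5+2\alpha/N$ for all $v$.

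For the upper bound on $m$, fix a breadth-first search tree $T$, and let $x_u$ be the number of channels of $u$ outside $T$. If $u$ closes these channels, all distances stay at most $2D$. Therefore $\alpha x_u\le B_u+2DN$. Summing and using (1) gives $\alpha(m-N+1)\le3DN^2$.

For the lower bound, we have $m\ge N-1$. If $m<N^2/8$, then $M\ge N^2/2$. Moreover, $\alpha+D+1\le3\alpha$ and $M+\sum_v\deg(v)^2\le4mN$. So (3) gives $m\ge N^2/(48\alpha)$. ∎

### 3.2 Complete bipartite graph

Let $K_{c,N-c}$ denote the strategy combination in which $c$ *centers* open channels to all $\ell=N-c$ *outer* nodes, and no other channel is opened. Its stability was studied in [1,2]. We include a short proof of the case that we need.

**Lemma 5.** *For $c=\max\{1,\lfloor(N-1)/\alpha\rfloor\}$, the network $K_{c,N-c}$ is an equilibrium.*

*Proof.* An outer node that connects to $b\le\ell-1$ other outer nodes gains
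$$b+\frac{b(b-1)}{c+1}\le b\,\frac{N-1}{c+1}\le\alpha b.\tag{4}$$
If $c=1$, the center pays at least $\alpha$ on-chain for each channel that it closes. If $c\ge2$, a center that connects to $a$ centers and $b$ outer nodes has cost at least
$$N-1+\Big[(\alpha-1)a-\frac{a(a-1)}{\ell+1}\Big]+\Big[(\alpha-1)b-\frac{b(b-1)}c\Big],$$
with equality for $(a,b)=(0,\ell)$. The first bracket is non-negative. The second is concave in $b$, vanishes at $0$, and equals $\ell(\alpha-(N-1)/c)\le0$ at $b=\ell$. So $(0,\ell)$ is optimal. ∎

Together with Lemma 4, this settles the efficiency of the game.

**Corollary 1.** *For $\alpha\ge6$, the price of anarchy and the price of stability are both $\Theta(1+N/\alpha)$.*

Next, we show that over a wide range of fees nothing else is stable.

**Theorem 1.** *There is a constant $C$ such that, for $C\le\alpha\le N/C$, every equilibrium is $K_{c,N-c}$ for some $c$ with*
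$$\frac{N-1}\alpha-1\le c\le\frac{N+2}\alpha.$$

*Proof.* (Towards contradiction.) Let $\lambda=N/\alpha$. If no such $C$ exists, there is a sequence of counterexamples along which $\alpha\to\infty$ and $\lambda\to\infty$. All asymptotic notation refers to this sequence and is uniform over the nodes.

By Lemma 4, $D=O(1)$ and $m=O(\lambda N)=o(N^2)$. By (2), only $o(N^2)$ pairs are at distance at least $3$. Hence (1) and (3) give
$$\sum_uB_u\le(1+o(1))N^2,\qquad\sum_v\deg(v)^2\ge(1-o(1))\lambda N^2.\tag{5}$$

**(Step 1)** *We have $m\le(1+o(1))\lambda N$.*

Choose a node $t$ uniformly at random. Put each neighbor of $t$ into a set $Z$ independently with probability $p=\lambda^{-1/2}$. The expected size of $Z$ is $O(\sqrt\lambda)$. A node $s\ne t$ has no neighbor in $Z$ with probability
$$(1-p)^{\gamma(s,t)}\le\frac1{p\,(1+\gamma(s,t))}.$$
By (2), the expected number of nodes without a neighbor in $Z$ is at most $1+2m/N+O(\alpha/p)=o(N)$. By Markov's inequality, we can fix $Z$ with $\alpha|Z|=o(N)$ such that all but $o(N)$ nodes have a neighbor in $Z$.

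Take $T$ and $x_u$ as in the proof of Lemma 4. Let $u$ close its channels outside $T$ and connect to $Z$. It then pays at most $(1+o(1))N$ in fees, while before it paid at least $N-1-\deg(u)$. Therefore $\alpha x_u\le B_u+\deg(u)+o(N)$. Summing and using (5) gives $\alpha(m-N+1)\le(1+o(1))N^2$.

**(Step 2)** *There is a set $H_0$ of $(1+o(1))\lambda$ nodes of degree $(1-o(1))N$ that meets all but $o(\lambda N)$ channels.*

Let $W$ be the set of nodes of degree at least $\alpha^{-1/4}N$. Then $|W|=O(\lambda\alpha^{1/4})$, so $W$ spans $O(\lambda^2\sqrt\alpha)=o(\lambda N)$ channels. By Step 1,
$$\sum_{v\in W}\deg(v)\le(1+o(1))\lambda N.$$
The nodes outside $W$ contribute at most $2m\alpha^{-1/4}N=o(\lambda N^2)$ to the second sum in (5). Thus $\sum_{v\in W}\deg(v)^2\ge(1-o(1))\lambda N^2$. It follows that the degrees in $W$ sum to $(1+o(1))\lambda N$ and that, for some positive $\xi=o(1)$,
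$$\sum_{v\in W}\deg(v)(N-\deg(v))\le\xi^2\lambda N^2.$$
Let $H_0$ consist of the nodes of degree at least $(1-\xi)N$. The degrees in $W\setminus H_0$ sum to at most $\xi\lambda N$, so those in $H_0$ sum to $(1+o(1))\lambda N$. This gives the size of $H_0$. Since $H_0$ spans $o(\lambda N)$ channels, it meets $(1-o(1))\lambda N$ channels, and Step 1 completes the claim.

By Markov's inequality, there is $\eta=o(1)$ such that all but $o(N)$ nodes lie outside $H_0$, miss at most $\eta\lambda$ nodes of $H_0$, and have at most $\eta\lambda$ neighbors outside $H_0$. Call these nodes *plain*. A plain node has degree $(1+o(1))\lambda$, and any two plain nodes have a common neighbor.

**(Step 3)** *Every node has degree $o(N)$ or $(1-o(1))N$.*

Let $\deg(u)=xN$. There are $(1-x^2-o(1))N^2$ non-adjacent pairs of plain nodes other than $u$ that are not both neighbors of $u$. They are at distance $2$, so $u$ has no share in them. By connecting to everyone, $u$ obtains a share of at least $(1-o(1))/\lambda$ in each, at a cost of at most $\alpha(1-x)N$. Lemma 1 gives $1-x^2-o(1)\le1-x$, that is, $x(1-x)=o(1)$.

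Let $H$ be the set of nodes of degree at least $N/2$, and let $R=V\setminus H$. Then $(1-o(1))\lambda\le|H|\le4m/N=o(N)$.

**(Step 4)** *Every $h\in H$ is adjacent to every $v\in R$.*

Suppose that $h$ and $v$ are not adjacent. By Step 3, all but $o(N)$ nodes $t$ are plain, adjacent to $h$, and neither equal nor adjacent to $v$. At most $\alpha=o(N)$ of them have $d(v,t)\ge3$, since otherwise $v$ would connect to $h$. For the others, $d(v,t)=2$ and $h$ has no share in $(v,t)$ or $(t,v)$. By opening $hv$, node $h$ obtains a share of at least $1/(1+\deg(t))$ in both pairs. It gains at least $(2-o(1))N/\lambda>\alpha$, a contradiction.

**(Step 5)** *There are no other channels, and $H$ owns all channels.*

Suppose that $u$ owns a channel $uv$ inside $R$ or inside $H$. After $u$ closes it, the diameter is $2$ by Step 4. So $P_u$ grows by $1$, and $u$ loses revenue only from pairs formed by $v$ and a neighbor of $u$ on the same side. Inside $R$ the loss is at most $2\deg(u)/|H|=o(\alpha)$. Inside $H$ it is at most $2|H|/|R|=o(1)$. In both cases closing the channel is profitable, so $G$ is complete bipartite.

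If a node of $R$ owned a channel, closing it would cost that node at most $2+2|H|/|R|<\alpha$. Hence the equilibrium is $K_{c,N-c}$ with $c=|H|$.

It remains to bound $c$. The gain in (4) equals $b(N-1)/(c+1)$ for $b=\ell-1$, so $\alpha\ge(N-1)/(c+1)$. A center that connects only to one center and one outer node has cost at most $2\alpha+N-3$. Its current cost is $\alpha\ell+c-1-\ell(\ell-1)/c$. Therefore
$$(\alpha-1)c\le\frac{\ell(\ell-1)}{\ell-2}\le\ell+2,$$
which means $\alpha c\le N+2$. So the sequence does not consist of counterexamples. ∎

### 3.3 Hubs

For $\alpha>N/C$ we no longer describe the equilibria exactly. Still, hubs are unavoidable all the way up to $\alpha=N$. From now on, $C$ is a sufficiently large absolute constant for which Theorem 1 holds.

**Theorem 2.** *Let $0<\varepsilon<1$, let $N$ be large in terms of $\varepsilon$, and let $C\le\alpha\le(1-\varepsilon)N$. Every equilibrium has a set $H$ of nodes, each of degree $\Omega(\varepsilon N)$, such that*
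$$\frac N{16\alpha}\le|H|=O\Big(\frac N{\varepsilon\alpha}\Big)\qquad\text{and}\qquad\sum_{v\in H}B_v\ge\frac{\varepsilon N^2}{16}.$$
*In particular, $\kappa=\Omega(\varepsilon^2\alpha/N)$ and $\rho\kappa=\Omega(\varepsilon^2)$.*

*Proof.* Let $\lambda=N/\alpha$. By Lemma 4, $D=O(1)$ and $m\le C_1\lambda N$ for an absolute constant $C_1$. Put $\alpha'=\alpha+D+1$ and $\theta=N/(4\alpha')$. As $C$ is large, we have $\alpha'\le2\alpha$, hence $\theta\ge\lambda/8$, and also $M\ge3N^2/4$.

We use (2) to count the non-adjacent pairs with $\gamma(s,t)<\theta$.

- If $\theta\ge1$, each contributes at least $1/(2\theta)$ to (2). So there are at most $2\theta\alpha'N=N^2/2$ of them.
- If $\theta<1$, each contributes $1$. So there are at most $\alpha'N\le(1-\varepsilon/2)N^2$ of them. In this case $m=O(N)$, and thus $M=N^2-O(N)$.

In both cases at least $\varepsilon N^2/4$ non-adjacent pairs have $\gamma(s,t)\ge\theta$. These pairs are at distance $2$.

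Let $\delta=\varepsilon/(256C_1)$, and let $H$ be the set of nodes of degree at least $\delta N$. Then $|H|\le2C_1\lambda/\delta$ and $\sum_{v\notin H}\deg(v)^2\le2C_1\delta\lambda N^2$. So at most $32C_1\delta N^2=\varepsilon N^2/8$ pairs have $\theta/2$ or more common neighbors outside $H$.

This leaves at least $\varepsilon N^2/8$ pairs at distance $2$ that have at least $\theta$ common neighbors, more than half of them in $H$. Hence $|H|\ge\theta/2\ge\lambda/16$ and $\sum_{v\in H}B_v\ge\varepsilon N^2/16$. The last two bounds follow by averaging over $H$ and from $\rho=\Theta(\lambda)$. ∎

### 3.4 Multipartite core with leaves

We now show that Theorem 2 fails as soon as $\alpha$ exceeds $N$ by a constant factor.

**Theorem 3.** *Let $0<\varepsilon\le1$, let $N$ be large in terms of $\varepsilon$, and let $\alpha\ge(1+\varepsilon)N$. There is an equilibrium with $\rho\le1+\varepsilon$ and $\kappa=O_\varepsilon(\sqrt\alpha/N)$. If $\alpha\le AN$, all its degrees are $O_{\varepsilon,A}(\sqrt N)$.*

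The idea is to let many small providers serve the leaves, and to join the providers in an almost complete graph. The few missing channels create transit traffic, which pays for the existing ones. Because they are few, a new hub can win only about half of the traffic of a leaf. This is worth about $N$, which is less than the price of a channel.

*Proof.* Let $\beta>0$ be small in terms of $\varepsilon$. If $\alpha>\beta N^2$, the star of Lemma 5 has the required properties. So assume $\alpha\le\beta N^2$, and set
$$q=\lceil50/\varepsilon\rceil,\quad w^*=\sqrt{0.75(q-1)\alpha},\quad n=2\Big\lceil\frac N{2qw^*}\Big\rceil,\quad w=\Big\lfloor\frac N{qn}\Big\rfloor.$$
For small $\beta$ and large $N$, both $w^*$ and $N/(qw^*)$ are large, so $w/w^*$ is close to $1$. With $\Lambda=n(w+1)$, we may therefore assume
$$n\ge20,\qquad0.7\alpha\le\frac{w^2}{q-1}\le\frac{(w+1)^2}{q-1}\le0.8\alpha,\qquad\Lambda\le\frac{2N}q\le\frac{\varepsilon N}{25}.\tag{6}$$

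The *core* is a complete $q$-partite graph with $n$ nodes in each part. Between any two parts, every node owns exactly $n/2$ of its channels. To achieve this, number the nodes of each part and give the channel between nodes $i$ and $j$ to the earlier part if and only if $i+j$ is even.

All other nodes are *leaves*. Each leaf has a single channel, owned by a core node that we call its *parent*. A core node and its leaves form a *cluster*, and we distribute the leaves so that every cluster has $w$ or $w+1$ nodes. Let $\pi(s)$ be the core node in the cluster of $s$. The clusters of one part contain at most $\Lambda$ nodes in total. Since $\alpha>N$, any two connected nodes pay each other off-chain, also after a deviation.

*Social Cost.* The core has at most
$$\frac{(qn)^2}2\le\frac{N^2}{2w^2}\le\frac N{1.4(q-1)}\le\varepsilon(N-1)$$
channels. Hence $\rho\le1+\varepsilon$.

*Concentration.* Leaves earn nothing. A core node earns at most $2wN$ from pairs that contain one of its leaves. Any other pair that it serves lies in the clusters of a single other part, and its share is then $1/((q-1)n)$. These pairs give at most $\Lambda^2/n\le N(w+1)$. So $\kappa=O(w/N)=O_\varepsilon(\sqrt\alpha/N)$. All degrees are at most $w+N/w$.

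*Nash Equilibrium.* Fix a node $u$ and any strategy for it. We may assume that $u$ duplicates no channel. If $u$ is a core node, we may also assume that it keeps its own leaves. Indeed, reconnecting a leaf costs $\alpha$, saves $k\alpha$, and by Lemma 1 does no harm.

Let $U$ consist of $u$ and its leaves, if it has any. The revenue of $u$ from pairs that meet $U$ is now constant, so only pairs in $V\setminus U$ matter. Any two core nodes outside $U$ are at distance at most $2$ in $G-U$. Three kinds of deviation remain:

- (A) The node $u$ opens channels to leaves outside $U$, together with any other changes.
- (B) A leaf $u$ opens channels only to core nodes.
- (C) A core node $u$ changes only its channels to core nodes.

**(Deviation A)** Let $Y\ne\emptyset$ be the set of these leaves. We compare the strategy with the same strategy without the channels to $Y$.

Even without them, $u$ has a core neighbor, because it does not own all of its channels to the core. So it is within distance $3$ of every core node and within distance $4$ of every node. A path from $u$ through $y\in Y$ needs three steps to reach a core node other than $\pi(y)$. Hence only clusters that meet $Y$ come closer, and $P_u$ falls by at most $3(w+1)|Y|\le\Lambda|Y|$.

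Next consider the revenue from $s,t\in V\setminus U$.

- Let $s,t\notin Y$. Their shortest paths are the shortest $\pi(s)$–$\pi(t)$ paths, extended by leaf channels. The latter paths have length at most $2$. They avoid $Y$, since the only neighbors of $y\in Y$ are $\pi(y)$ and $u$. So the share of $u$ is unaffected.
- Let $y\in Y$ and $t\notin Y$, with $\pi(y)$ and $\pi(t)$ in different parts. The shortest paths from $y$ to $\pi(t)$ are the one through $\pi(y)$ and possibly the one through $u$. So the share of $u$ in $(y,t)$ and in $(t,y)$ is at most $1/2$.
- For all other pairs that meet $Y$, we bound the share by $1$.

Thus the channels to $Y$ add at most
$$|Y|^2+2|Y|\Big(\frac{N-|Y|}2+\frac\Lambda2\Big)=|Y|(N+\Lambda)$$
to the revenue. Their total benefit is at most $|Y|(N+2\Lambda)<\alpha|Y|$ by (6). So $u$ is better off without them, and it suffices to rule out (B) and (C).

In these two cases, let $X$ be the set of core neighbors of $u$ after the deviation. Then $u$ has a share in a pair $s,t\in V\setminus U$ exactly when $\pi(s)$ and $\pi(t)$ are distinct nodes of $X$ in the same part. The share is $1/((q-1)n)$ if $u$ is a core node of another part, and $1/((q-1)n+1)$ otherwise.

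**(Deviation B)** Suppose that $u$ opens $j\ge1$ channels, so that $|X|=j+1$. Let $x_i$ be the number of nodes of $X$ in part $i$. Then $\sum_ix_i(x_i-1)\le nj$, so the revenue is at most $j(w+1)^2/(q-1)\le0.8\alpha j$.

Before the deviation, the only core nodes at distance more than $2$ from $u$ were in the part of its parent, at distance $3$. Hence $P_u$ falls by at most $\Lambda+j(w+1)\le2\Lambda j<0.2\alpha j$. The deviation is not profitable.

**(Deviation C)** Whatever $u$ does, $X$ contains at least half of every other part. So all core nodes outside $X\cup\{u\}$ are at distance $2$ from $u$. Up to a constant, the cost of $u$ is then a sum of one term for each part, and we treat the parts separately.

Opening $j\ge1$ channels in its own part earns $u$ at most $j(j-1)(w+1)^2/((q-1)n)\le0.8\alpha j$. It saves at most $j(w+1)<0.2\alpha j$, so it is not profitable.

In another part, $u$ can only close channels, at most $n/2$ of them. Closing $j\ge1$ channels increases $P_u$ and loses revenue at least
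$$\frac{w^2\,[\,n(n-1)-(n-j)(n-j-1)\,]}{(q-1)n}=\frac{jw^2}{q-1}\cdot\frac{2n-j-1}n\ge0.7\cdot1.45\,\alpha j>\alpha j.$$
So no node has a profitable deviation. ∎

*Remark.* The variant of the game in [2] weights revenue and distances separately, and the weights $1/(2N)$ and $1/N$ are proposed there as realistic. In our units this means $\alpha=2N$ with $P_u$ doubled. The proof above still applies with $\varepsilon=1$, because $N+3\Lambda<\alpha$ and $4\Lambda<0.2\alpha$. So at these weights, too, there is an equilibrium of maximum degree $O(\sqrt N)$.

### 3.5 Limits of decentralization

For $\alpha=\Theta(N)$, the network of Theorem 3 is as decentralized as an equilibrium can be, up to a constant factor.

**Theorem 4.** *Let $A\ge1$, let $N$ be large in terms of $A$, and let $N\le\alpha\le AN$. Every equilibrium has a node $v$ with $\deg(v)=\Omega_A(\sqrt N)$ and $B_v=\Omega_A(N^{3/2})$. In particular, $\kappa=\Omega_A(1/\sqrt N)$.*

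*Proof.* In this proof, constants may depend on $A$. By Lemma 4, $D\le D_0$ and $\sum_v\deg(v)\le C_2N$ for constants $D_0$ and $C_2\ge1$. Let $S_j$ be the set of nodes of degree at least $j$, and put $J=\lceil20AC_2\rceil$. Call the nodes of $S_J$ *busy*. There are at most $N/(20A)$ of them.

Let $\Delta=\tau\sqrt N$ for a small constant $\tau>0$, and call a node *huge* if its degree is at least $\Delta$. For large $N$, huge nodes are busy. There are at most $C_2\sqrt N/\tau$ huge nodes, so it suffices to show that their total revenue exceeds $N^2/10$.

(Towards contradiction.) Suppose that it does not. We discard three kinds of pairs:

- pairs with a busy endpoint, of which there are at most $N^2/10$;
- pairs for which more than half of the shortest paths have a huge intermediary, of which there are at most $N^2/5$;
- pairs with a shortest path that contains two busy nodes at distance at least $3$. These have $g_{S_J}=1$, so by Lemma 3 there are at most $N^2/20+O(N)$.

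At least $N^2/2$ pairs remain. Call a shortest path of a remaining pair *clean* if it contains no huge node. At least half of the shortest paths of each remaining pair are clean.

Let $Q=J^{D_0+1}$. At most $Q$ paths of length at most $D_0$ start at a given node and avoid busy nodes. So at most $NQ$ clean paths have no busy node. Any other clean path has a first busy node $a$ and a last busy node $b$, with $d(a,b)\le2$. Given the segment from $a$ to $b$, the rest of the path can be chosen in at most $Q^2\deg(a)\deg(b)$ ways.

Hence at most $Q^2C_2N\Delta$ clean paths have $a=b$, and at most $Q^2C_2N\Delta^2$ have $d(a,b)=1$. For small $\tau$ and large $N$, these three counts add up to at most $N^2/4$. This leaves a set $\Gamma$ of at least $N^2/4$ pairs all of whose clean paths have $d(a,b)=2$.

Define the *rank* of such a path as $\min\{\deg(a),\deg(b)\}$. For $(s,t)\in\Gamma$, let $r(s,t)$ be the largest rank of a clean $s$–$t$ path. We group the clean paths by the node $z$ between $a$ and $b$. Since $\deg(a)\deg(b)$ divided by the rank is at most $\Delta$, we obtain
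$$\sum_{\Gamma}\frac{\sigma(s,t)}{r(s,t)}\le2\sum_{\text{clean paths of }\Gamma}\frac1{\text{rank}}\le2Q^2\Delta\sum_{z\text{ not huge}}\deg(z)^2\le2Q^2C_2\tau^2N^2.\tag{7}$$

On the other hand, if $j\le r(s,t)$, then $e_{S_j}(s,t)\le d(s,t)$, and so $g_{S_j}(s,t)\ge1/(2\sigma(s,t))$. We sum Lemma 3 over the integers $1\le j\le\Delta$. Using $\sum_j|S_j|\le C_2N$, we get
$$\sum_\Gamma\frac{r(s,t)}{\sigma(s,t)}\le2\alpha C_2N+O(N^{3/2})\le4AC_2N^2.\tag{8}$$
By (7), (8) and the Cauchy–Schwarz inequality, $N^4/16\le|\Gamma|^2\le8AC_2^2Q^2\tau^2N^4$. This is false for small $\tau$. ∎

When the fee is extremely low, cycles no longer pay for themselves and centralization returns.

**Theorem 5.** *Every equilibrium has a node of revenue at least $\min\{N^2/3,\ (\alpha-44N)/41\}$.*

*Proof.* Let $B=\max_vB_v$. By (1), some node $z$ has $\sum_td(z,t)\le B+N$. Put $r=\lceil10(B+N)/N\rceil$. The ball $U$ of radius $r$ around $z$ contains at least $0.9N$ nodes. All shortest paths between nodes of $U$ lie in the subgraph $G'$ induced by the ball of radius $2r$.

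If $G'$ is not a tree, it has a cycle of length at most $4r+1$. The owner of a channel on this cycle can close it, which increases each distance by at most $4r$. Hence $\alpha\le B+4rN\le41B+44N$.

If $G'$ is a tree, it has a node $v$ such that each component of $G'-v$ contains at most $|U|/2$ nodes of $U$. Then $B_v\ge(|U|-1)(|U|/2-1)\ge N^2/3$. ∎

### 3.6 The fee threshold

**Theorem 6.** *Let $\alpha=\alpha(N)\ge6$, and suppose that $\alpha/N\to a\in[0,\infty]$ with $a\ne1$. There is a sequence of equilibria, one for each large $N$, with $\rho=O(1)$ and $\kappa\to0$ if and only if $a>1$ and $\alpha=o(N^2)$. In that case there is such a sequence with $\rho\to1$.*

*Proof.* $(\rightarrow)$ By Lemma 4, $\rho=O(1)$ forces $\alpha=\Omega(N)$. If $a<1$, Theorem 2 then keeps $\kappa$ bounded away from $0$. If $\alpha\ne o(N^2)$, Theorem 5 does so along a subsequence.

$(\leftarrow)$ Apply Theorem 3, and let $\varepsilon$ tend to $0$ sufficiently slowly. ∎

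## 4 Related Work

The game is due to Avarikioti, Scheuner and Wattenhofer [1]. The closest later work is by Avarikioti, Heimbach, Wang and Wattenhofer [2], who give revenue and distances separate weights. Apart from the on-chain option, our game is their case of equal weights $1/\alpha$. They determine when several standard graphs are stable, and they show that the clique is the only equilibrium at high fees. For a social cost shifted by an additive constant, they bound the price of anarchy by $O(1)$ at extreme weights and by $O(N)$ in between.

Avarikioti, Lizurej, Michalak and Yeo [3] examine the star, the path and the circle under degree-dependent demand. At intermediate fees, these three papers test given topologies, whereas Theorems 1, 2, 4 and 5 constrain every equilibrium. Guasoni, Huberman and Shikhelman [14] and Bertucci [15] argue against fully centralized networks in models where capital is costly or limited. In our setting the star is optimal, and the question is whether incentives force hubs.

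Network creation games go back to Fabrikant et al. [7], and the diameter bound of Lemma 2 is their argument. The spanning-tree deviation in Lemma 4 follows Albers et al. [8]. Bounding the diameter through large balls is standard in this area, see Demaine et al. [9]. Theorem 1 follows the stability method of extremal graph theory [16], in which an approximate structure is found first and then made exact.

Revenue from intermediation also appears in models of social networks. Goyal and Vega-Redondo [11] obtain the star when rents go to essential intermediaries. Kleinberg, Suri, Tardos and Wexler [10] reward intermediaries on paths of length two. They construct multipartite equilibria and bound the number of edges from below, and our core and inequality (2) are in the same spirit. Bei et al. [13] study betweenness under a budget on links. Recently, Arieli et al. [12] proved that every equilibrium is a core-periphery network when nodes maximize weighted counts of walks. There nodes do not compete for traffic, and the same structure arises at every link price.

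## 5 Conclusion

We determined when the fixed-fee channel creation game with homogeneous payments forces centralization. For $C\le\alpha\le N/C$, the complete bipartite graphs of [1] are its only equilibria, and hubs of linear degree remain unavoidable up to $\alpha=(1-\varepsilon)N$. From $\alpha=(1+\varepsilon)N$ on, and as long as $\alpha=o(N^2)$, there are nearly optimal equilibria in which every node forwards a vanishing fraction of the payments. At such fees, the stability of the star does not imply that the network must centralize.

Our notion of decentralization concerns traffic: each leaf in Theorem 3 still depends on a single provider. We also do not address which equilibrium a dynamic process would select. Three further questions remain open. The first is the behavior in the window $\alpha=(1+o(1))N$. The second is an exact classification outside the range of Theorem 1. The third is whether $\kappa=\Omega(\sqrt\alpha/N)$ holds for all $N\le\alpha\le N^2$, which we proved only at the two ends of this range.
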